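# The Conditional Mode When the Frontier Is Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract**

The near-minimax risk bound for the conditional mode estimator of technical inefficiency has the factor $2\log n$ for $n$ firms, but it treats the frontier and the noise variance as known. We study this factor when they must be estimated. Noise is normal, and inefficiencies are fixed nonnegative numbers. If the level of the frontier is unknown and at least $m\le n/2$ firms are efficient, the minimax factor is $2(1+1/m)\log n$ to first order. It therefore doubles when only the best firm is assumed efficient. One conditional mode estimator attains this factor for every $m$. It still does so when the slopes and noise variance are estimated from a panel of two or more periods, under conditions on leverage and degrees of freedom. In a single cross section with unknown noise variance, and with slopes known or estimated accurately enough, a factor of order $\log n$ is attainable if and only if $m$ grows at least like a power of $n$. For $m=\lceil n^\gamma\rceil$, the leading constant is 2 when $0.382\le\gamma<1$ and exceeds 2 when $\gamma\le0.219$.

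Keywords: Stochastic Frontier Model, Conditional Mode, Oracle Inequality, Minimax Optimality, Estimated Frontier.

## 1 Introduction

We consider estimation of firm-level inefficiency in the stochastic frontier model of Aigner et al. (1977) and Meeusen and van den Broeck (1977),

$$y_i=\alpha+X_i'\beta+\varepsilon_i,\qquad \varepsilon_i=v_i-u_i,\qquad i=1,\dots,n. \tag{1}$$

Here $X_i\in\mathbb R^p$ holds the inputs, and the $v_i$ are i.i.d. $N(0,\sigma_v^2)$ and independent of the inputs. The inefficiencies $u_i\ge0$ are unknown constants. The risk of an estimator is $R(\hat{\boldsymbol u})=E\sum_i(\hat u_i-u_i)^2$. Following Donoho and Johnstone (1994), we compare it with the benchmark

$$\sigma_v^2+\sum_{i=1}^n\min(u_i^2,\sigma_v^2)=\sigma_v^2(1+K),\qquad K=\sum_{i=1}^n\min(u_i^2/\sigma_v^2,1).$$

The conditional mode of Jondrow et al. (1982) in the normal-exponential model is $[-\varepsilon_i-\lambda]_+$, where $\lambda=\sigma_v^2/\sigma_u$ and $\sigma_u$ is the exponential scale. Horrace, Jung and Yang (2022, Theorem 2), hereafter HJY, show that with $\lambda=\sigma_v\sqrt{2\log n}$ its risk is at most

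$$\left(2\log n+\tfrac32\right)\left(\sigma_v^2K+\kappa_n(\log n)^{-3/2}\right),\qquad \kappa_n=5\pi^{-1/2}\Big(\sum_iu_i^2/n+\sigma_v^2\Big). \tag{2}$$

For optimality they appeal to the Donoho–Johnstone lower bound for unrestricted means. Their estimator uses the true $\varepsilon_i$ and $\sigma_v$, so it requires all the parameters of (1).

Several parts of this problem have been studied separately. With known location and scale, data-driven thresholds are asymptotically minimax over sparse classes (Abramovich et al., 2006; Jiang and Zhang, 2013), and second-order terms of the sparse minimax risk are available (Guo et al., 2022). Comminges et al. (2021) obtain optimal rates with unknown scale when a small fraction of the means is nonzero. Horrace, Jung and Lee (2022) estimate the frontier and the inefficiencies jointly by the adaptive LASSO, in panels whose length grows.

The closest work is Carpentier et al. (2021), whose one-sided Gaussian contamination model is (1) without inputs. They find minimax rates for $\alpha$ and construct tests of $u_i=0$. Kotekal and Gao (2024) treat the two-sided location and scale problem. To our knowledge, the sharp factor for the vector $\boldsymbol u$ with an unknown frontier has not been determined.

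This paper makes three contributions. First, we give a conditional mode estimator that is computed from the data, together with a finite-sample risk bound for every $\boldsymbol u\ge0$ under an accuracy condition on the first stage. When $K\le n/2$, the bound replaces $\log n$ in the leading term of (2) by $\log(n/K)$.

Second, we show that if $\alpha$ is unknown and at least $m\le n/2$ firms are efficient, the best possible factor is $2(1+1/m)\log n$ to first order. Our estimator attains it without knowing $m$. Thus estimation of the frontier cannot be ignored for fixed $m$, while it costs nothing to first order as $m\to\infty$.

Lastly, we let $\sigma_v$ be unknown in a single cross section, with slopes known or estimated accurately enough. A logarithmic factor is then attainable exactly when polynomially many firms are efficient. The constant 2 of HJY is recovered once $n^{0.382}$ firms are efficient.

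Section 2 defines the estimator, Section 3 establishes its optimality, Section 4 deals with an unknown variance in a cross section, and Section 5 concludes. The Appendix contains the proofs.

## 2 Formulation of the Feasible Mode Estimator

### 2.1 Closed-Form Expression

Let $\hat\beta$ and $\hat\sigma_v\ge0$ be first-stage estimators. Put $r_i=y_i-X_i'\hat\beta$ and order these residuals as $r_{(1)}\ge\dots\ge r_{(n)}$. Fix any constant $c\in(0,1]$, and for $k=1,\dots,n$ define

$$s_k=\sqrt{2+2\log(n/k)},\qquad b_k=\sqrt{s_k^2+\frac{2\log n}{k}},\qquad \lambda_k=s_k+c.$$

We estimate the frontier level and the composed errors by

$$\hat\alpha=\max_{1\le k\le n}\Big\{\frac1k\sum_{j\le k}r_{(j)}-\hat\sigma_vb_k\Big\},\qquad \hat\varepsilon_i=r_i-\hat\alpha. \tag{3}$$

Let $\hat k$ be the largest $k$ for which at least $k$ firms have $-\hat\varepsilon_i\ge\hat\sigma_v\lambda_k$, with $\hat k=1$ if there is none. The feasible mode estimator is

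$$\hat u_i^F=[-\hat\varepsilon_i-\hat\lambda]_+,\qquad \hat\lambda=\hat\sigma_v\lambda_{\hat k}. \tag{4}$$

This is the normal-exponential conditional mode with $\hat\sigma_u=\hat\sigma_v/\lambda_{\hat k}$.

The ingredients have familiar origins. The choice of $\hat k$ is a step-up rule in the manner of Benjamini and Hochberg (1995), used for thresholding by Abramovich et al. (2006). The term $s_k^2$ is a subset penalty as in Birgé and Massart (2001). Carpentier et al. (2021) use corrected order statistics to estimate $\alpha$, including essentially the $k=1$ term of (3) as a preliminary bound.

Some correction of this kind is needed. Suppose $\boldsymbol u=0$, and combine the threshold of HJY with the estimator $\hat\alpha=r_{(1)}$ of Schmidt and Sickles (1984), with $\beta$ and $\sigma_v$ known. Since $\max_iv_i-\sigma_v\sqrt{2\log n}\to0$ in probability, the shrinkage cancels. The loss is then asymptotic to $n\sigma_v^2/2$, against a benchmark of $\sigma_v^2$.

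### 2.2 First-Stage Estimators

Set $\eta=c/6$ and $\ell=b_1+1$, which is of order $\sqrt{\log n}$. We measure first-stage errors by

$$\Delta=\frac{1}{2\sigma_v}\max_{i,j}|(X_i-X_j)'(\hat\beta-\beta)|,\qquad D=\ell\,|\hat\sigma_v/\sigma_v-1|.$$

**Assumption 1** *For a constant $A$, (a) $nE[\Delta^2I(\Delta>\eta)]\le A$, and (b) $nE[D^2I(D>\eta)]\le A$.*

Each part is trivial when the corresponding parameter is known. The first stage may depend on the same data as (3) and (4).

**Proposition 1**

*(1) Let $y_{it}=\alpha+X_{it}'\beta+v_{it}-u_i$ for $t=1,\dots,T$, with $T\ge2$, nonrandom inputs and i.i.d. $N(0,T\sigma_v^2)$ noise, so that the firm averages $y_i,X_i$ obey (1). Suppose $\Omega=\sum_{i,t}(X_{it}-X_i)(X_{it}-X_i)'$ is nonsingular, and put*

$$\nu=n(T-1)-p,\qquad h=T\max_i(X_i-\bar X)'\Omega^{-1}(X_i-\bar X).$$

*Let $\hat\beta$ be the within estimator and $\hat\sigma_v^2$ its residual sum of squares divided by $\nu T$. If $h\log n\to0$ and $\nu/(\log n)^2\to\infty$, then for large $n$ Assumption 1 holds with $A=2$ for all $\alpha,\beta,\sigma_v,\boldsymbol u$.*

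*(2) In a cross section, let a fixed list of input vectors be assigned to the firms in uniformly random order. Suppose the centered inputs have rank $p$, and let $h$ be the largest diagonal entry of their projection matrix. Then the least squares slopes satisfy Assumption 1(a) with*

$$A=nhp\,\{1+\mathrm{var}_n(\boldsymbol u)/\sigma_v^2\},\qquad \mathrm{var}_n(\boldsymbol u)=\frac1{n-1}\sum_i(u_i-\bar u)^2.$$

Part (1) allows any relation between inputs and inefficiency. If $h$ is of order $p/n$, it allows $p=o(n/\log n)$ inputs with only two periods. Part (2) covers i.i.d. inputs independent of the errors, after conditioning on the list. Its $A$ is bounded when $p$, $nh$ and $\mathrm{var}_n(\boldsymbol u)/\sigma_v^2$ are bounded.

## 3 Minimax Optimality of the Feasible Mode Estimator

Let $\mathcal U_m$ be the set of vectors $\boldsymbol u\ge0$ with at least $m$ zero entries. The restriction $\boldsymbol u\in\mathcal U_1$ is the usual normalization that separates $\boldsymbol u$ from $\alpha$.

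### 3.1 Risk Bound

Let $\bar u_k$ be the average of the $k$ smallest inefficiencies, and define

$$B(\boldsymbol u)=\min_{1\le k\le n}\{\bar u_k/\sigma_v+b_k\}.$$

This quantity is small when many firms lie near the frontier.

**Theorem 1** *Let $n\ge2$ and $\boldsymbol u\ge0$, and suppose Assumption 1 holds. For a constant $C$ depending only on $c$ and $A$,*

$$\sqrt{R(\hat{\boldsymbol u}^F)}\le\sigma_v\sqrt K\left\{\sqrt{2\log(n/K)}+B(\boldsymbol u)+C\right\}+C\sigma_v, \tag{5}$$

*where the first term is zero if $K=0$. Moreover, for every $m\ge1$ such that $\boldsymbol u\in\mathcal U_m$,*

$$R(\hat{\boldsymbol u}^F)\le\left\{2\Big(1+\frac1m\Big)\log n+C\sqrt{\log n}\right\}\Big(\sigma_v^2+\sum_{i=1}^n\min(u_i^2,\sigma_v^2)\Big). \tag{6}$$

The two logarithmic terms in (5) are never large together. If $K\le n/2$, then $B(\boldsymbol u)<4$, and if $K>n/2$, then $\log(n/K)<\log2$.

The bound can be smaller than (2) by an order of magnitude. If half the firms are efficient and the rest are far from the frontier, the estimator of HJY has risk of order $\sigma_v^2n\log n$, while (5) is of order $\sigma_v^2n$ after squaring. The comparison is not term by term, since the lower-order terms of (5) and (6) can exceed those of (2).

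### 3.2 The Sharp Constant

Define the minimax factor with an unknown frontier level by

$$\Lambda_{n,m}=\inf_{\hat{\boldsymbol u}}\ \sup_{\alpha\in\mathbb R,\ \boldsymbol u\in\mathcal U_m}\frac{R(\hat{\boldsymbol u})}{\sigma_v^2(1+K)},$$

where the infimum is over all estimators, which may use $\beta$, $\sigma_v$ and $m$.

**Theorem 2** *As $n\to\infty$, uniformly over $1\le m\le n/2$,*

$$\Lambda_{n,m}=2\Big(1+\frac1m\Big)\log n+O\big(\sqrt{\log n\,\log\log n}\big). \tag{7}$$

*The same formula holds in the panel model under the conditions of Proposition 1(1), with $\beta$ and $\sigma_v$ also unknown and included in the supremum. In both cases $\hat{\boldsymbol u}^F$ attains (7) for all such $m$ at once.*

The factor is thus $4\log n$ for $m=1$ and $3\log n$ for $m=2$, and it approaches $2\log n$ as $m$ grows.

To see why, compare two markets. In the first, every firm is efficient. In the second, the frontier is higher by $M\sigma_v$, with $m$ firms on it and all others where they were. The data differ in only $m$ coordinates, but $\boldsymbol u$ differs in $n-m$. Mistaking the first market for the second costs about $nM^2\sigma_v^2$ against a benchmark of $\sigma_v^2$, so this may happen with probability only about $1/n$. At that level, $m$ outliers of size $M$ go undetected until $(ne^{-M^2/2})^m\approx1/n$, that is, until $M^2\approx2(1+1/m)\log n$. Missing them produces a risk ratio of about $M^2$.

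## 4 Unknown Noise Variance in a Cross Section

Without repeated observations, a bell-shaped inefficiency distribution can pass for noise. The firms nearest the frontier then supply the information about $\sigma_v$. Let

$$k_0=\lceil(\log n)^2\rceil,\qquad k_1=\lceil\exp\{(\log n)^{3/4}\}\rceil,\qquad k_2=\lfloor n/8\rfloor,$$

and define

$$\hat\sigma_v=\min_{j=1,2}\frac{r_{(k_0)}-r_{(k_j)}}{d_j},\qquad d_j=\Phi^{-1}\Big(\frac{k_j}{2n}\Big)-\Phi^{-1}\Big(\frac{2k_0}{n}\Big)-2\eta. \tag{8}$$

We take $n$ large enough that $0<d_1<d_2$. Carpentier et al. (2021) also estimate scale from differences of quantiles. The choices in (8) serve the asymptotic bound and are not tuned for moderate samples.

Let $\Lambda^*_{n,m}$ be defined like $\Lambda_{n,m}$, except that $\sigma_v>0$ is unknown and enters the supremum. For $0<\gamma<1$, put

$$\underline g(\gamma)=\max\Big\{1,\frac{(1-\gamma)(1-2\gamma)}{2\gamma}\Big\},\qquad \overline g(\gamma)=\max\Big\{1,\frac{(1-\gamma)^2}{\gamma}\Big\}.$$

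**Theorem 3** *In (1) and (2) below, fix $\gamma\in(0,1)$ and let $m=\lceil n^\gamma\rceil$.*

*(1) Use (8) in the estimator (4). Uniformly over all parameter values with $\boldsymbol u\in\mathcal U_m$ at which Assumption 1(a) holds with a fixed $A$,*

$$R(\hat{\boldsymbol u}^F)\le\{2\overline g(\gamma)+o(1)\}(\log n)\,\sigma_v^2(1+K).$$

*(2) $\Lambda^*_{n,m}\ge\{2\underline g(\gamma)-o(1)\}\log n$.*

*(3) For any sequence $1\le m_n\le n$, we have $\Lambda^*_{n,m_n}=O(\log n)$ if and only if $\liminf\,\log m_n/\log n>0$.*

The estimator does not use $\gamma$. For $\gamma\ge(3-\sqrt5)/2\approx0.382$, both bounds equal $2\log n$ to first order. In that range, and under the conditions of Proposition 1(2) with bounded $A$, the factor of HJY holds with every parameter of (1) estimated from one cross section. For $\gamma<(5-\sqrt{17})/4\approx0.219$, no estimator has that factor. Below $0.382$ our bounds do not coincide, although $\overline g/\underline g<3$ throughout.

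## 5 Conclusions

Under normal noise, the conditional mode keeps its minimax property when the frontier is estimated, provided the frontier level and the threshold are chosen together. The sharp factor depends on the number of efficient firms. It is $2(1+1/m)\log n$ when the slopes and noise variance are known or are estimated from a suitable panel. In a cross section with unknown variance, it is logarithmic only if polynomially many firms are efficient. The exact constant in that case for $\gamma<(3-\sqrt5)/2$ remains open, as does the extension to Laplace noise.

## Appendix

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|Y\|_2=(EY^2)^{1/2}$. The constant $C$ may change between lines. It depends only on $c$ and $A$, and in the proof of Theorem 3 also on the fixed exponents.

### Proof of Proposition 1

(1) Each $(X_i-\bar X)'(\hat\beta-\beta)/\sigma_v$ is centered normal with variance at most $h$, and $\Delta$ is at most their largest absolute value. The case $h=0$ is trivial. Otherwise put $x=\eta/\sqrt h$, so that $x^2\ge4\log n$ for large $n$. With $Z\sim N(0,1)$,

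$$nE[\Delta^2I(\Delta>\eta)]\le n^2hE[Z^2I(|Z|>x)]\le n^2h(1+x)e^{-x^2/2}\le2.$$

Next, $D=\ell|\chi_\nu-\sqrt\nu|/\sqrt\nu$ for a chi variable $\chi_\nu$. Gaussian concentration gives $\Pr(|\chi_\nu-\sqrt\nu|>1+x)\le2e^{-x^2/2}$ for all $x\ge0$. Since $\nu/(\log n)^2\to\infty$, we get $\Pr(D>\eta)\le n^{-2}$ and $ED^4\le1$ for large $n$. The Cauchy–Schwarz inequality gives part (b) of the assumption.

(2) Let $H$ be the projection matrix. Then $(X_i-\bar X)'(\hat\beta-\beta)$ is the $i$th entry of $H(\boldsymbol v-\boldsymbol u)$, so $\sigma_v^2\Delta^2\le h\|H(\boldsymbol v-\boldsymbol u)\|^2$. Random ordering, $H\boldsymbol1=0$ and $\operatorname{tr}H=p$ imply $EH=\frac p{n-1}(I_n-\boldsymbol{11}'/n)$. Hence $E\|H(\boldsymbol v-\boldsymbol u)\|^2=p\{\sigma_v^2+\mathrm{var}_n(\boldsymbol u)\}$. ∎

### Two Lemmas

For the upper bounds, divide all quantities by $\sigma_v$, so that $\sigma_v=1$, and write $\hat\sigma$ for $\hat\sigma_v$. Let $\delta_0$ be the midrange of the numbers $X_i'(\hat\beta-\beta)$. Put

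$$z_i=-v_i,\qquad \delta_i=X_i'(\hat\beta-\beta)-\delta_0,\qquad w_i=\alpha-\delta_0-r_i=u_i+z_i+\delta_i,$$

so that $|\delta_i|\le\Delta$. A bar with subscript $S$ denotes an average over a nonempty set $S$ of firms. By (3),

$$-\hat\varepsilon_i=w_i-\hat\theta,\qquad \hat\theta=\min_S\{\bar w_S+\hat\sigma b_{|S|}\}. \tag{9}$$

**Lemma 1** *Define*

$$\Xi=\max_S[-\bar z_S-b_{|S|}]_+,\qquad V_k=\sum_iI(z_i\ge s_k)\{1+(z_i-s_k)^2\},\qquad W=\max_k[V_k-k/2]_+.$$

*Then $nE[\Xi^2I(\Xi>\eta)]\le C$ and $EW\le C$.*

*Proof.* Since $\binom nk\le e^{ks_k^2/2}$, for $x\ge\eta$ we have

$$\Pr(\Xi>x)\le\sum_k\binom nke^{-k(b_k+x)^2/2}\le\frac1n\sum_ke^{-kx^2/2}\le\frac Cne^{-x^2/2}.$$

Integration gives the first claim. For the second, use $\phi(s_k+x)\le e^{-s_k^2/2}\phi(x)$ for $x\ge0$, and $ne^{-s_k^2/2}=k/e$. These give

$$\log Ee^{V_k/8}\le\frac ke\int_0^\infty\big(e^{(1+x^2)/8}-1\big)\phi(x)\,dx=\frac ke\Big(\frac{e^{1/8}}{\sqrt3}-\frac12\Big)\le0.057k.$$

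As $1/16-0.057>0.005$, we obtain $Ee^{W/8}\le1+\sum_ke^{-0.005k}\le C$. ∎

**Lemma 2** *For arbitrary $\hat\beta$ and $\hat\sigma\ge0$, let $\Gamma_0=\max\{\Delta,\ell[1-\hat\sigma]_+\}$ and $\rho^2=nE[\Gamma_0^2I(\Gamma_0>\eta)]$. Then*

$$\sqrt{R(\hat{\boldsymbol u}^F)}\le\sqrt K\left\{\|\hat\sigma\|_2\big(\sqrt{2\log(n/K)}+3\big)+\|[\hat\theta]_+\|_2+C\right\}+C(1+\rho).$$

*Proof.* We bound the positive and negative parts of the error separately.

*Overestimation.* Let $\Gamma=\max(\Gamma_0,\Xi)$. By Lemma 1, $nE[\Gamma^2I(\Gamma>\eta)]\le\rho^2+C$. Because $b_k,\lambda_k\le\ell$, we have $\hat\sigma b_k\ge b_k-\Gamma$ and $\hat\sigma\lambda_k\ge\lambda_k-\Gamma$. Then (9) and $\boldsymbol u\ge0$ give $\hat\theta\ge-3\Gamma$, whence

$$-\hat\varepsilon_i\le u_i+z_i+4\Gamma,\qquad [\hat u_i^F-u_i]_+\le[z_i+4\Gamma-\hat\lambda]_+. \tag{10}$$

Suppose $\Gamma\le\eta$. At most $K/\eta^2$ firms have $u_i>\eta$. Any other firm with $-\hat\varepsilon_i\ge\hat\sigma\lambda_k$ has $z_i\ge\lambda_k-6\eta=s_k$. So either $\hat k=1$ or

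$$\hat k\le K/\eta^2+V_{\hat k}\le K/\eta^2+\hat k/2+W.$$

In both cases $\hat k\le1+2K/\eta^2+2W$. By (10), $[\hat u_i^F-u_i]_+\le[z_i-s_{\hat k}]_+$, and therefore

$$\sum_i[\hat u_i^F-u_i]_+^2\le V_{\hat k}\le\hat k/2+W\le1+K/\eta^2+2W.$$

If instead $\Gamma>\eta$, then (10) bounds the same sum by

$$2\|\boldsymbol z\|^2+32n\Gamma^2\le2[\|\boldsymbol z\|^2-2n]_++Cn\Gamma^2.$$

Here $E[\|\boldsymbol z\|^2-2n]_+\le E(\|\boldsymbol z\|^2-n)^2/(4n)=1/2$. Combining the two events,

$$E\sum_i[\hat u_i^F-u_i]_+^2\le C(1+K+\rho^2). \tag{11}$$

*Underestimation.* Let $j(i)$ be the rank of $-\hat\varepsilon_i$ in decreasing order, with ties broken by index. Then $\min(-\hat\varepsilon_i,\hat\lambda)\le\hat\sigma\lambda_{j(i)}$. For $j(i)\le\hat k$ this holds because $\lambda_k$ decreases in $k$, and for $j(i)>\hat k$ it holds by the maximality of $\hat k$. Since $\hat u_i^F=-\hat\varepsilon_i-\min(-\hat\varepsilon_i,\hat\lambda)$,

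$$u_i-\hat u_i^F\le[\hat\theta]_++|z_i|+\Delta+\hat\sigma\lambda_{j(i)}.$$

The left side is also at most $u_i$. With $a_i=\min(u_i,1)$, we have $\min(u_i,x)\le a_i(1+x)$ for $x\ge0$. Hence

$$[u_i-\hat u_i^F]_+\le a_i\{1+[\hat\theta]_++|z_i|+\Delta+\hat\sigma(s_{j(i)}+1)\}. \tag{12}$$

The weights $a_i^2$ lie in $[0,1]$ and sum to $K$. The function $f(x)=2+2\log(n/x)$ is decreasing, so $s_k^2\le\int_{k-1}^kf$. For every ranking it follows that

$$\sum_ia_i^2s_{j(i)}^2\le\int_0^Kf(x)\,dx=K\{4+2\log(n/K)\}.$$

Apply Minkowski's inequality to (12), using $\|\Delta\|_2\le\eta+\rho/\sqrt n$ and $K\le n$. Together with (11), this proves the lemma. ∎

### Proof of Theorem 1

Assumption 1 gives $\rho^2\le2A$, $\|\Delta\|_2\le C$ and $\|\hat\sigma\|_2\le1+C/\ell$. Taking $S$ in (9) to be the $k$ firms with the smallest inefficiencies,

$$\|[\hat\theta]_+\|_2\le\bar u_k+1+\|\Delta\|_2+\|\hat\sigma\|_2b_k\le\bar u_k+b_k+C. \tag{13}$$

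Thus $\|[\hat\theta]_+\|_2\le B(\boldsymbol u)+C$. Since $2K\log(1/K)<1$ for all $K>0$,

$$\sqrt{2K\log(n/K)}\le\sqrt{2K\log n}+1. \tag{14}$$

The excess of $\|\hat\sigma\|_2$ over one therefore contributes at most $C(\sqrt K+1)$ in Lemma 2. This proves (5).

If $K\le n/2$, at least $k=\lceil n/2\rceil$ firms have $u_i\le1$. For this $k$ we have $b_k^2\le2+2\log2+4(\log n)/n<5$, so $B(\boldsymbol u)<4$. If $K>n/2$ and $\boldsymbol u\in\mathcal U_m$, then $\log(n/K)<\log2$ and

$$B(\boldsymbol u)\le b_m\le\sqrt{2+2(1+1/m)\log n}.$$

In both cases, (5) and (14) give

$$\sqrt{R(\hat{\boldsymbol u}^F)}\le\sqrt K\big\{\sqrt{2(1+1/m)\log n}+C\big\}+C.$$

The Cauchy–Schwarz inequality now yields (6). ∎

### Proof of Theorem 2

The upper bounds follow from Theorem 1 and Proposition 1(1). For the lower bounds we may treat $\beta$ and $\sigma_v=1$ as known. In the panel model the firm averages are then sufficient. So it is enough to consider observations $w_i=-\alpha+u_i+z_i$ with i.i.d. standard normal $z_i$.

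Fix an estimator whose largest risk ratio is $\Lambda$. Let $n$ be large and put $\zeta=\sqrt{2\log\log n}$, so that $\Phi(-\zeta)\le1/\log n$.

**Case I: $\sqrt{\log n}<m\le n/2$**

We use the standard independent blocks prior (Johnstone, 2019). Set $\alpha=0$, and form $J=\lceil\log n\rceil$ disjoint blocks of $N=\lfloor n/J\rfloor$ firms. Independently in each block, give one uniformly chosen firm $i^*$ the inefficiency $M=\sqrt{2\log N}-\zeta-2$. All other firms are efficient, so $\boldsymbol u\in\mathcal U_m$ and $K=J$.

Within a block, the posterior probability $\pi_i$ that $i=i^*$ is proportional to $e^{Mw_i}$. The Bayes risk of the block is

$$M^2E\sum_i\pi_i(1-\pi_i)=M^2E(1-\pi_{i^*}).$$

The bound $\Phi(-x)\ge\phi(x)/(2x)$ for $x\ge1$ gives

$$\Pr\Big(\max_{i\ne i^*}z_i<\sqrt{2\log N}-1\Big)\le\exp\{-(N-1)\Phi(1-\sqrt{2\log N})\}\le\frac1{\log n}.$$

Also $\Pr(z_{i^*}>\zeta)\le1/\log n$. Outside these two events, some other $w_i$ in the block exceeds $w_{i^*}$ by at least one, so $\pi_{i^*}\le e^{-M}\le1/\log n$. Consequently

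$$\Lambda\ge\frac{J}{J+1}M^2\Big(1-\frac3{\log n}\Big)=2\log n-O(\zeta\sqrt{\log n}).$$

This suffices, because $(2/m)\log n<2\sqrt{\log n}$.

**Case II: $1\le m\le\sqrt{\log n}$**

The argument is of the constrained-risk type of Brown and Low (1996). Put $\mu=\sqrt{2(1+1/m)\log n}$ and $M=\mu-3\zeta$. We may assume $\Lambda\le4\log n$.

Let $P_0$ be the law of the data when $\alpha=0$ and $\boldsymbol u=0$. Markov's inequality gives $P_0(\|\hat{\boldsymbol u}\|>\sqrt n)\le4(\log n)/n$.

Form $m$ disjoint blocks of $N=\lfloor n/m\rfloor$ firms, and let $S$ contain one firm from each. Let $P_S$ be the law when $\alpha=M$ and $u_i=MI(i\notin S)$, so that $w_i=z_i-MI(i\in S)$. The uniform mixture $Q$ of the $P_S$ has likelihood ratio

$$L=\frac{dQ}{dP_0}=\prod_{\text{blocks}}\ \frac1N\sum_{i\in\text{block}}e^{-Mw_i-M^2/2}.$$

Under $P_S$, the event $G=\{z_i\ge-\zeta\text{ for all }i\in S\}$ fails with probability at most $m/\log n$. On $G$, a summand with $i\in S$ is at most

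$$e^{M^2/2+M\zeta}\le e^{(\mu-2\zeta)^2/2}\le n^{1+1/m}e^{-\mu\zeta}.$$

The other summands have mean one. By independence and $N\ge n/(2m)$,

$$E_S[L\,I(G)]\le\big(1+2mn^{1/m}e^{-\mu\zeta}\big)^m\le\max\{2^m,\ n(4me^{-\mu\zeta})^m\}\le\frac n{(\log n)^3}.$$

Hence $Q(L>n/(\log n)^2)\le(m+1)/\log n$, and

$$Q(\|\hat{\boldsymbol u}\|>\sqrt n)\le\frac{m+1}{\log n}+\frac n{(\log n)^2}P_0(\|\hat{\boldsymbol u}\|>\sqrt n)\le\frac{m+5}{\log n}.$$

Every vector in the mixture lies in $\mathcal U_m$, has norm $M\sqrt{n-m}$, and satisfies $1+K\le n$. Therefore

$$\Lambda\ge\Big(1-\frac{m+5}{\log n}\Big)\big(M\sqrt{1-m/n}-1\big)^2=\mu^2-O(\zeta\sqrt{\log n}).$$

All error terms are uniform in $m$. ∎

### Proof of Theorem 3

**Part (1).** We return to the notation of (9), with $w_{(1)}\le\dots\le w_{(n)}$. The numerators in (8) are $w_{(k_j)}-w_{(k_0)}$. Let $F(x)=n^{-1}\sum_i\Phi(x-u_i)$ and $q=F^{-1}$. We need two comparisons of quantiles.

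First, for $0<\pi<\pi'<1$,

$$q(\pi')-q(\pi)\ge\Phi^{-1}(\pi')-\Phi^{-1}(\pi). \tag{15}$$

This is a known property of Gaussian smoothing. The function $\psi=\phi\circ\Phi^{-1}$ is concave, since $\psi''=-1/\psi$. Jensen's inequality gives $F'\le\psi(F)$, that is, $(\Phi^{-1}\circ F)'\le1$.

Second, for $\boldsymbol u\in\mathcal U_m$ and $0<\pi<\pi'<m/n$, put $x=\Phi^{-1}(n\pi/m)$ and $x'=\Phi^{-1}(n\pi'/m)$. Then

$$q(\pi)\le x,\qquad q(\pi')-q(\pi)\le x'-x. \tag{16}$$

The first inequality follows from $F\ge(m/n)\Phi$. For the second, log-concavity of $\Phi$ gives $\Phi(y+x'-x)\ge(\pi'/\pi)\Phi(y)$ for all $y\le x$. Averaging over $y=q(\pi)-u_i$ gives $F(q(\pi)+x'-x)\ge\pi'$.

Let $\mathcal E$ be the event that, for each $k\in\{k_0,k_1,k_2\}$, the $k$th smallest of the $u_i+z_i$ lies in $[q(k/(2n)),\,q(2k/n)]$. The numbers of these variables below the two endpoints have means $k/2$ and $2k$. Chernoff's bounds give $\Pr(\mathcal E^c)\le6e^{-k_0/6}$, which is eventually smaller than any fixed power of $1/n$. On $\mathcal E$, each $w_{(k)}$ is within $\Delta$ of the corresponding interval.

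From $\Phi^{-1}(\pi)=-\sqrt{2\log(1/\pi)}+o(1)$ as $\pi\to0$, we obtain

$$d_1\sim\frac{(\log n)^{1/4}}{\sqrt2},\qquad d_2=\sqrt{2\log n}+O(1),\qquad \Phi^{-1}\Big(\frac{2k_1}m\Big)-\Phi^{-1}\Big(\frac{k_0}{2m}\Big)\sim\frac{d_1}{\sqrt\gamma}. \tag{17}$$

On $\mathcal E$, (15) gives $w_{(k_j)}-w_{(k_0)}\ge d_j+2\eta-2\Delta$ for $j=1,2$. Thus $[1-\hat\sigma]_+\le2[\Delta-\eta]_+/d_1$ there. Off $\mathcal E$ we use $[1-\hat\sigma]_+\le1$. It follows that

$$\rho^2\le(1+4\ell^2/d_1^2)A+n\ell^2\Pr(\mathcal E^c)=O(\sqrt{\log n}). \tag{18}$$

For large $n$ we have $2k_1<m$. Hence, with $Y=\max_i|z_i|+\Delta$, we always have $\hat\sigma\le2Y/d_1$ and $\hat\theta\le w_{(k_0)}+\hat\sigma b_{k_0}\le Y+\ell\hat\sigma$. The Cauchy–Schwarz inequality and Assumption 1(a) give $\|Y\,I(\mathcal E^c)\|_2=O(n^{-1/2})$. So $\mathcal E^c$ contributes only $O(\ell/\sqrt n)$ to $\|\hat\sigma\|_2$ and $\|[\hat\theta]_+\|_2$. Recall also that $\|\Delta\|_2\le C$.

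*Case I: $K\le n/2$.* At least half the firms have $u_i\le1$, so $F(1)\ge1/4$ and $q(2k_2/n)\le1$. Since $F\le\Phi$, we also have $q(k_0/(2n))\ge-\sqrt{2\log n}$. On $\mathcal E$, therefore,

$$\hat\sigma\le\frac{1+\sqrt{2\log n}+2\Delta}{d_2}.$$

Thus $\|\hat\sigma\|_2\le1+C/\ell$, and (13) with $k=\lceil n/2\rceil$ gives $\|[\hat\theta]_+\|_2\le C$. Lemma 2, (14) and (18) yield

$$\sqrt{R(\hat{\boldsymbol u}^F)}\le\sqrt K\big(\sqrt{2\log n}+C\big)+C(\log n)^{1/4}.$$

*Case II: $K>n/2$.* On $\mathcal E$, (16) and (17) give

$$\hat\sigma\le\gamma^{-1/2}+o(1)+2\Delta/d_1,\qquad w_{(k_0)}\le\Phi^{-1}(2k_0/m)+\Delta=-\{\sqrt\gamma+o(1)\}\sqrt{2\log n}+\Delta,$$

where the $o(1)$ terms are nonrandom. Since $\hat\theta\le w_{(k_0)}+\hat\sigma b_{k_0}$ and $b_{k_0}\sim\sqrt{2\log n}$,

$$\|[\hat\theta]_+\|_2\le\{\gamma^{-1/2}-\gamma^{1/2}+o(1)\}\sqrt{2\log n}.$$

Both $\|\hat\sigma\|_2$ and $\log(n/K)$ are bounded, so Lemma 2 and (18) yield

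$$\sqrt{R(\hat{\boldsymbol u}^F)}\le\sqrt K\Big\{\frac{1-\gamma}{\sqrt\gamma}+o(1)\Big\}\sqrt{2\log n}+C(\log n)^{1/4}.$$

In each case the Cauchy–Schwarz inequality gives the stated bound.

**Part (2).** Theorem 2 gives $\Lambda^*_{n,m}\ge\Lambda_{n,m}\ge\{2-o(1)\}\log n$, which settles $\gamma\ge1/2$. Otherwise fix $\gamma<\gamma_1<\gamma_2<1/2$, and put

$$\sigma^2=2\gamma_2,\qquad \tau^2=1-\sigma^2,\qquad M=\tau\sqrt{2(1-\gamma_1)\log n}.$$

Let $P_0$ be the law of $w_i=X_i'\beta-y_i$ when $\alpha=0$, $\boldsymbol u=0$ and $\sigma_v=1$. For the alternative $Q$, take $\alpha=M$, $\sigma_v=\sigma$ and $u_i=[M+\xi_i]_+$, with $\xi_i$ i.i.d. $N(0,\tau^2)$.

Under $Q$, the $w_i=\max(\xi_i,-M)+\sigma z_i$ are i.i.d. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. Because $\xi_i+\sigma z_i$ is standard normal, their density $f$ satisfies

$$f(x)-\phi(x)=\int_{-\infty}^{-M}\{\phi_\sigma(x+M)-\phi_\sigma(x-s)\}\phi_\tau(s)\,ds.$$

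As in calculations for heteroscedastic mixtures (Cai et al., 2011), completing the square gives

$$\int\frac{\phi_\sigma(x-s)^2}{\phi(x)}\,dx=\frac{e^{s^2/(1+\tau^2)}}{\sigma\sqrt{1+\tau^2}}.$$

This increases in $|s|$, so Minkowski's integral inequality gives

$$\int\frac{(f-\phi)^2}{\phi}\le C\Big(\int_M^\infty e^{-s^2/\{2\tau^2(1+\tau^2)\}}ds\Big)^2\le Ce^{-M^2/\{\tau^2(1+\tau^2)\}}=Cn^{-(1-\gamma_1)/(1-\gamma_2)}=o(1/n).$$

The chi-square divergence of $Q$ from $P_0$ therefore tends to zero, and so does their total variation distance.

Take an estimator with largest risk ratio $\Lambda$. We may assume $\Lambda\le(\log n)^2$. Then $P_0(\|\hat{\boldsymbol u}\|>\sqrt n)\le\Lambda/n\to0$, so this probability also tends to zero under $Q$.

The number of efficient firms under the alternative is binomial with mean $n\Phi(-M/\tau)=n^{\gamma_1+o(1)}$. Also $\|\boldsymbol u\|\ge M\sqrt n-\|\boldsymbol\xi\|$, and $\Pr(\|\boldsymbol\xi\|>\sqrt n)\to0$. Hence, with probability tending to one, $\boldsymbol u\in\mathcal U_m$ and $\|\hat{\boldsymbol u}-\boldsymbol u\|\ge(M-2)\sqrt n$. Since $K\le n$,

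$$\Lambda\sigma^2(1+n)\ge E\big[\|\hat{\boldsymbol u}-\boldsymbol u\|^2I(\boldsymbol u\in\mathcal U_m)\big]\ge\{1-o(1)\}nM^2.$$

Thus

$$\liminf_{n\to\infty}\frac{\Lambda^*_{n,m}}{2\log n}\ge\frac{(1-\gamma_1)(1-2\gamma_2)}{2\gamma_2}.$$

Letting $\gamma_2\downarrow\gamma$ proves part (2).

**Part (3).** The factor $\Lambda^*_{n,m}$ is nonincreasing in $m$. If $\liminf\log m_n/\log n>0$, apply part (1) with $\hat\beta=\beta$ and a smaller positive $\gamma$. Otherwise, for every $\gamma\in(0,1)$ we have $m_n\le\lceil n^\gamma\rceil$ infinitely often. Part (2) then gives $\limsup\Lambda^*_{n,m_n}/\log n\ge2\underline g(\gamma)$, and $\underline g(\gamma)\to\infty$ as $\gamma\downarrow0$. ∎
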